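# A Short Proof of the Optimal Regret for Shaped Search on Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

In shaped search, an agent looks for a point of a small target interval with the help of membership oracles for a nested sequence of larger intervals. Chhabra, Stefankovic, and Jacobs identified the optimal number of queries, up to a constant factor, for every rate at which the intervals may shrink. Their lower bound uses one argument for slow shrinking and another for fast shrinking, and the second is written out only for deterministic agents. We give a single argument for all rates and all randomized agents. The teacher repeatedly contracts the current interval toward a random point, and one union bound shows that the agent wastes queries in each region that is removed.

**Keywords:** shaping; membership queries; randomized lower bounds

## Introduction

A teacher who shapes a behavior begins with a generous criterion for reward and tightens it step by step (Skinner, 1938). Chhabra, Stefankovic, and Jacobs (2007), hereafter CSJ, modeled this practice as a search in which the rewarded region shrinks by a factor $\gamma$ at each step until it has size $1/R$. Their main result (their Theorem 2) concerns intervals. It says that the optimal number of queries has order $\frac1\gamma\log_{1/\gamma}R$ when $\gamma<1/2$ and order $\log_2R$ when $\gamma\ge1/2$, whether or not the agent may randomize. The goal of this paper is a simpler proof of that theorem.

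For intuition, consider a lock with $n$ wheels of $m$ positions each. An agent may try a combination and ask, for an $i$ of its choice, whether the first $i$ wheels are right. Charge every failed attempt to its first wrong wheel, regardless of the question asked. Until the agent gets the first $i$ wheels right, the answers do nothing to help it choose among the untried positions of wheel $i$. For a random combination, each wheel therefore collects an expected charge of order $m$. No attempt is charged twice, so the charges add.

We charge queries to intervals in the same way, according to where they land. When $\gamma$ is close to 1, however, the possible positions of the next interval overlap, and there is no evident counterpart of a wheel. Contracting toward a random point handles overlapping and non-overlapping positions alike.

The closest earlier work is the proof of CSJ. Our upper bound is theirs, with their two algorithms merged into one loop. The simplification is in the lower bound. CSJ count bits when $\gamma$ is large. When $\gamma$ is small, they pass to a game in which intervals are revealed, use an adversary to force about $1/\gamma$ queries per oracle, and state that randomized agents can be treated similarly. Counting per oracle also needs further justification, because an agent may skip oracles. The proof below replaces all of these steps with one union bound. A companion article (Chhabra, Jacobs, & Stefankovic, 2007) bounds the number of queries per oracle for intervals and studies other concept classes. We had access only to its abstract, so our comparison is with CSJ.

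Our general tools are standard. Fixing the agent's coins and randomizing the input is the elementary half of the principle of Yao (1977). Comparing two runs that agree until a bad event occurs is familiar in cryptography (Bellare & Rogaway, 2006) and in oracle complexity (e.g., Zhang et al., 2026). Expected costs are summed over disjoint scales by, among others, Afshani et al. (2019). The lock is a version of the LeadingOnes problem (Droste, Jansen, & Wegener, 2006). The proof of the theorem assumes no result from any of these papers.

The next section states the model, and the one after it proves the theorem. We then note that the same proof applies to more powerful agents.

## Formal Model

Fix real numbers $R\ge2$ and $1/R\le\gamma<1$, and let $k=\lceil\log_{1/\gamma}R\rceil$. (For $R<2$ there is nothing to search for, since every target contains $1/2$.) The length of an interval $I$ is written $|I|$.

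**Definition 1** (Shaped search problem)**.** *A shaped search problem is a sequence of closed intervals*
$$[0,1]=S_0\supseteq S_1\supseteq\dots\supseteq S_k=T,\qquad |S_i|=\max(\gamma^i,1/R).$$

The agent knows $\gamma$ and $R$, and hence all the lengths. A query sends a point $x$ to one of the oracles $O_1,\dots,O_k$. Oracle $O_i$ answers 1 if $x\in S_i$ and 0 otherwise. The agent may skip oracles, but it may not return to an earlier one.

**Definition 2** (Regret)**.** *The regret is the number of queries up to and including the first one whose point lies in $T$. It is infinite if there is no such query.*

Our lower bound thus credits the agent even with a hit that it does not recognize. Our upper bound counts every query until $O_k$ confirms a hit.

## Optimal Search in an Interval

Both bounds divide the sequence into blocks of $s$ steps, where $s$ is the least positive integer with $\gamma^s\le1/8$. Thus
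$$\gamma/8<\gamma^s\le1/8. \tag{1}$$
Put $L=\frac1s\log_{1/\gamma}R$. There are $\lceil k/s\rceil=\lceil L\rceil$ blocks, the last of which may be short. We will see that a block costs on the order of $1/\gamma$ queries.

We begin with the agent. Suppose that it knows a point $p\in S_a$, and let $b=\min(a+s,k)$. The closed interval $S_b$ contains an integer multiple of $|S_b|$. This multiple lies in $S_a$, so it is within distance $|S_a|$ of $p$. By (1), the number of multiples within that distance is at most
$$2|S_a|/|S_b|+1\le2\gamma^{-s}+1<17/\gamma.$$
Trying them all yields a point of $S_b$. Algorithm 1 does this once per block.

**Algorithm 1** Shaped search for any value of $\gamma$.

```
a ← 0,  p ← 0
while a < k do
    b ← min(a + s, k)
    query O_b at the multiples of |S_b| in [0,1] that are
        within distance |S_a| of p, until it answers 1
    p ← the accepted point,  a ← b
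end while
return p
```

We have proved the following.

**Proposition 1.** *Algorithm 1 finds a point of $T$ with at most $17\lceil L\rceil/\gamma$ queries.*

Next we describe a random teacher. For each $a=0,s,2s,\dots$ with $a<k$, it draws a point $c_a$ uniformly from $S_a$. It forms the next block by contracting $S_a$ toward $c_a$ to the prescribed lengths:
$$S_i=c_a+\frac{|S_i|}{|S_a|}\,(S_a-c_a),\qquad a<i\le\min(a+s,k).$$
These closed intervals are nested, and they all contain $c_a$. A fixed point $x$ can therefore belong to $S_i$ only if $|c_a-x|\le|S_i|$. Given the earlier draws, it follows that
$$\Pr[x\in S_i]\le 2|S_i|/|S_a|. \tag{2}$$

**Theorem 1** (CSJ, Theorem 2)**.** *Let $F=\frac1\gamma\log_{1/\gamma}R$ if $\gamma<1/2$, and let $F=\log_2R$ if $\gamma\ge1/2$. Some deterministic agent has regret $O(F)$ on every shaped search problem. Every agent, deterministic or randomized, has expected regret $\Omega(F)$ on some shaped search problem. The implied constants are absolute.*

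*Proof.* We show that, against the random teacher, every agent satisfies
$$\mathbb E[\text{regret}]\ge1+\frac{\lfloor L\rfloor}{16\gamma}. \tag{3}$$
By averaging, the same bound then holds on some fixed problem. In proving (3) we may condition on the agent's coins, so that the agent is deterministic. We may also assume that its regret is almost surely finite.

Let $t=\lceil1/(8\gamma)\rceil$. For $a=0,s,\dots,(\lfloor L\rfloor-1)s$, call $S_a\setminus S_{a+s}$ a *shell*. These $\lfloor L\rfloor$ shells are disjoint from each other and from $T$. By linearity of expectation, (3) follows from this claim: *for each shell, with probability at least $1/2$, the agent makes $t$ queries in that shell before its first query in $T$.*

Fix such an $a$, and condition on the draws before $c_a$, which determine $S_0,\dots,S_a$. Consider a *dummy run* of the agent in which $O_1,\dots,O_a$ answer truthfully and all later oracles always answer 0. (The run ends if the agent has no next move.) Let $x_1,x_2,\dots$ be the points of $S_a$ queried in this run, in order and with repetitions. They do not depend on $c_a$.

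Call $c_a$ *bad* if one of $x_1,\dots,x_{t-1}$ lies in $S_{a+1}$, or if $x_t$ lies in $S_{a+s}$. Conditions on points that do not exist are omitted. Since $a+s\le\log_{1/\gamma}R$, we have $|S_i|=\gamma^i$ for all $i\le a+s$. Hence (2) gives
$$\Pr[c_a\text{ is bad}]\le2\gamma(t-1)+2\gamma^s\le\tfrac14+\tfrac14=\tfrac12 .$$

Suppose that $c_a$ is not bad. A dummy answer can be wrong only at a point of $S_{a+1}$, so every dummy answer before $x_t$ is correct. The point $x_t$ must exist, since otherwise the real and dummy runs would agree throughout and never reach $T$. The real run therefore makes the same queries as the dummy run up to and including $x_t$. None of these queries lies in $S_{a+s}\supseteq T$, and $x_1,\dots,x_t$ lie in the shell. This proves the claim, and with it (3).

It remains to express the two bounds in terms of $F$. If $\gamma<1/2$, then $s\le3$ and $L/\gamma=F/s$. If $\gamma\ge1/2$, then (1) gives $F/4\le L\le F/3$. Since $R\ge\max(2,1/\gamma)$, in both cases
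$$L\ge1/4\qquad\text{and}\qquad F/4\le L/\gamma\le F.$$
The bound of Proposition 1 is thus at most $68L/\gamma\le68F$. The right side of (3) is at least $L/(32\gamma)\ge F/128$. For $L\ge1$ this holds because $\lfloor L\rfloor\ge L/2$. For $L<1$ we have $s>1$, so $\gamma>1/8$ and $L/(32\gamma)<1$. □

## The Order of the Oracles is Not Important

The proof of (3) never uses the rule against returning to an earlier oracle. Theorem 1 therefore remains true when all the oracles are available at once, which is the variant that CSJ relate to quasi-convex optimization.

The theorem also holds for $R>2$ if the agent may announce a correct point without paying to query it. Treating the announcement as an extra query leaves the lower bound $\lfloor L\rfloor/(16\gamma)$. At least one query is still needed, because the possible targets $[0,1/R]$ and $[1-1/R,1]$ are disjoint. The last paragraph of the proof uses only the larger of these two bounds.

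Finally, the cost is large with high probability as well as in expectation. Fix the agent's coins, let $n=\lfloor L\rfloor$, and let $Z$ count the first $n$ draws that are not bad. The proof shows that the regret, finite or not, exceeds $tZ$. Each draw is bad with conditional probability at most $1/2$ given the earlier draws, so $Z$ stochastically dominates a binomial variable $B$ with parameters $n$ and $1/2$. The inequality of Hoeffding (1963) states that $\Pr[B\le n/2-u]\le e^{-2u^2/n}$ for $n\ge1$ and $u\ge0$. Taking $u=n/4$ and averaging over the coins, we obtain
$$\Pr\left[\text{regret}\le\frac{n}{32\gamma}\right]\le e^{-n/8}$$
for every agent facing the random teacher.

## Summary

We have given a self-contained proof of the optimal regret for shaped search on intervals. A grid search passes through each block of the shaping sequence in $O(1/\gamma)$ queries. When the teacher contracts toward random points, any agent spends $\Omega(1/\gamma)$ expected queries in the shell that a full block removes. Because the shells are disjoint, these costs add, whatever the shrinking rate and whichever oracles the agent consults.
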